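# Confluent Evacuation Beyond Trees: An Approximation Scheme and a Dichotomy for Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract** In the evacuation problem of Mamada, Uno, Makino and Fujishige, all evacuees who pass through a vertex of a dynamic network must leave it by the same arc. They minimized the completion time on trees. We determine on which minor-closed classes of graphs the problem can be approximated. Let the objective be the completion time, the total evacuation time, or the $\ell_p$ norm of the arrival times for a fixed positive integer $p$. Let the sinks be either prescribed or chosen among the vertices. If the class has bounded treewidth, there is an efficient polynomial time approximation scheme. On every other minor-closed class, approximation within $n^{1/3-\varepsilon}$ is NP-hard. For the completion time with prescribed sinks, the exact problem is polynomial if the connected graphs in the class have bounded cycle rank, and NP-hard otherwise. We also show that minimizing the total evacuation time is strongly NP-hard on trees.

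**Keywords:** Combinatorial optimization, evacuation problem, dynamic flow, confluent flow, sink location, approximation scheme, treewidth

## 1. Introduction

We study evacuation in a dynamic network, that is, a graph on $n$ vertices with a supply at each vertex and a capacity and a transit time on each arc. An evacuation plan puts one exit sign at each vertex other than the sinks, and everyone who reaches that vertex follows the sign. The resulting flows are called *confluent*. Either the sinks are prescribed, or we may choose $k$ vertices as sinks. The goal is to minimize the $\ell_p$ norm of the arrival times. The case $p=\infty$ is the completion time (the min-max criterion), and $p=1$ is the total evacuation time (the min-sum criterion).

Mamada, Uno, Makino and Fujishige [13] solved the min-max problem with prescribed sinks on trees in polynomial time. In this paper we determine how far beyond trees one can go. We use continuous flows, integer data and positive capacities. For every minor-closed class $\mathcal G$ of graphs and every fixed $p\in\{1,2,\dots,\infty\}$, we prove the following.

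1. If $\mathcal G$ has bounded treewidth, a $(1+\varepsilon)$-approximate solution can be computed in polynomial time, with an exponent independent of $\varepsilon$. This holds for both prescribed and chosen sinks. For prescribed sinks, polynomially bounded data and fixed $\varepsilon$, the time is $n\,(\log n)^{O(1)}$.
2. Otherwise, both versions are NP-hard to approximate within $n^{\gamma-\varepsilon}$, where $\gamma=p/(2p+1)$ for finite $p$ and $\gamma=1/2$ for $p=\infty$.
3. For $p=\infty$ and prescribed sinks, the exact problem is polynomial if the connected graphs in $\mathcal G$ have bounded cycle rank, and NP-hard otherwise.

Thus, unless P = NP, the exact solvability found in [13] ends at trees with a bounded number of extra edges. Near-optimal plans can be computed precisely on the minor-closed classes of bounded treewidth.

The min-max problem on trees was taken further by Chen and Golin [4], who gave a polynomial time algorithm for choosing $k$ sinks. For general networks, Golin, Khodabande and Qin [9] gave polylogarithmic bicriteria approximations. They also proved hardness of approximation, with a logarithmic factor for directed networks and a factor $3/2-\varepsilon$ for undirected ones. For static confluent flows, Dressler and Strehler [6] gave an approximation scheme for the maximum flow value on graphs of bounded treewidth. Shepherd and Vetta [15] proved polynomial hardness factors for the routed demand and for a restricted ("strong") form of congestion, in general graphs.

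Less is known about the min-sum criterion. It is shown in [13] that min-sum tree partitioning is NP-hard for an abstract monotone cost, but that cost is not an evacuation time. For the total evacuation time, polynomial algorithms are known on paths [1, 10], and both papers point out the lack of results on more general networks. We show that this problem is strongly NP-hard on trees. To our knowledge, our approximation scheme for it is the first even on trees.

The main obstacle is that the flow on an arc is a function of time. For the min-sum criterion, different parts of the network can matter on very different time scales. We show that each arc needs only a constant number of time slots, placed around the largest ratio of load to capacity between that arc and the sink. Few evacuees can arrive before these slots, and congestion on the arc can be ignored after them.

Several other ingredients are borrowed. Geometric time slots and the removal of intermediate waiting come from Fleischer and Skutella [7]. Geometric rounding on a shallow tree decomposition is due to Lampis [12], and was applied to distance labels in [11]. Our planar reduction amplifies a gap by repeating a routing gadget, as do the reductions in [9, 15].

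Section 2 defines the problem. Section 3 proves the structural result on time slots, and Section 4 turns it into an algorithm. Section 5 contains the hardness results and the two classifications. Section 6 concludes the paper.

## 2. Evacuation Problem

A *dynamic network* consists of a connected simple graph $G=(V,E)$ with $n\ge2$ vertices, together with the following data. Each edge gives two opposite arcs. Each arc $a$ has a positive integer capacity $u(a)$ and a nonnegative integer transit time $\tau(a)$. Each vertex $v$ has a nonnegative integer supply $b(v)$. Let $U\ge2$ be an upper bound on all these numbers. We write $b(Q)=\sum_{v\in Q}b(v)$.

Opposite arcs may have different data in our algorithm. They have equal data in all our hardness results.

A *plan* consists of a sink set $S\subseteq V$ and an arc $a_v=(v,\pi(v))$ for each $v\notin S$, such that these arcs contain no directed cycle. Every vertex then has a unique path to a sink. In the *prescribed version* $S$ is given. In the *location version* any $S$ with $|S|\le k$ is allowed. For a plan, we use the following notation:

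- $d_v$ is the transit time from $v$ to its sink;
- $V_v$ is the set of vertices whose paths contain $v$, including $v$;
- $B_v=b(V_v)$ and $u_v=u(a_v)$, for $v\notin S$.

A *flow along the plan* consists of measurable functions $f_v:\mathbf R\to[0,u_v]$ for $v\notin S$, with bounded support in $\mathbf R_+$. The value $f_v(\theta)$ is the rate at which flow enters $a_v$ at time $\theta$. We require $\int f_v=B_v$ and

$$\int_0^\theta f_v\ \le\ b(v)+\sum_{c:\,\pi(c)=v}\int_0^{\theta-\tau(a_c)}f_c\qquad(\theta\ge0).\tag{2.1}$$

Thus waiting is allowed at every vertex. Supplies at sinks are evacuated at time 0 and cost nothing. The rate of arrival at the sinks is

$$g_f(\theta)=\sum_{v:\,\pi(v)\in S}f_v(\theta-\tau(a_v)).$$

For a positive integer $p$, put $\|f\|_p=(\int\theta^pg_f(\theta)\,d\theta)^{1/p}$. Let $\|f\|_\infty$ be the time by which all supplies have arrived. The *$\ell_p$ evacuation problem* asks for an allowed plan and a flow $f$ along it that minimize $\|f\|_p$.

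Our algorithm treats a more general objective. A *loss function* is a nondecreasing function $\varphi:\mathbf R_+\to\mathbf R_+$ with $\varphi(0)=0$. The *loss* of $f$ is $\int\varphi(\theta)g_f(\theta)\,d\theta$.

## 3. Timetables

In this section we replace flows by discrete objects in which each arc has a bounded number of constraints. The graph is arbitrary.

Fix a loss function $\varphi$ and a number $\varepsilon\le1/4$ such that $1/\varepsilon$ is a positive integer. Put $\eta=\varepsilon^6$, and let $K$ be the least integer with $(1+\varepsilon)^K\ge\varepsilon^{-2}$. Define

$$t_{-1}=0,\qquad t_j=\frac{\varepsilon}{U}(1+\varepsilon)^{j-K-1},\qquad\lambda_j=t_j-t_{j-1}\qquad(j\ge0).$$

We call $(t_{j-1},t_j]$ *slot* $j$. Note that $\lambda_j=\varepsilon t_{j-1}$ for $j\ge1$. We shall assign an amount $x_{vj}$ of the supply of $v$ to slot $j$, and we write $x_j(Q)=\sum_{v\in Q}x_{vj}$.

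The first lemma is a form of the principle that intermediate waiting is unnecessary [7]. We include a proof for forests.

**Lemma 3.1** *Let $f$ be a flow along a plan. There are numbers $x_{vj}\ge0$ $(v\notin S,\ j\ge0)$, finitely many of them nonzero, such that*

$$\sum_jx_{vj}=b(v),\qquad x_{vj}=0\ \text{ if }t_j<d_v,\qquad x_j(V_v)\le u_v\lambda_j,$$

*and, for every $J\ge0$,*

$$\sum_{j>J}x_j(V\setminus S)\le\int_{t_J}^\infty g_f.\tag{3.1}$$

**Proof.** We construct a static network. A new source has an arc of capacity $b(v)$ to each $v\notin S$. For each $j$ there is a copy of the forest of the plan, called layer $j$, in which $a_v$ has capacity $u_v\lambda_j$. If $d_v\le t_j$, then $v$ has an arc of infinite capacity to its copy in layer $j$. We claim that the maximum flow into the sinks of layers $0,\dots,J$ is at least $\int_0^{t_J}g_f$.

Fix $X\subseteq V\setminus S$, and define recursively

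$$r_v(\theta)=\begin{cases}u_v&\text{if }v\in X\text{ and }d_v\le\theta,\\ \min\{u_v,\ \sum_{c:\,\pi(c)=v}r_c(\theta)\}&\text{otherwise.}\end{cases}$$

These functions are nondecreasing. The sum $r(\theta)=\sum_{v:\,\pi(v)\in S}r_v(\theta)$ is the maximum static flow in the forest from $\{v\in X\mid d_v\le\theta\}$ to $S$. Consider a cut in which the original vertices on the source side form the set $X$. Its capacity is at least

$$b(V\setminus(S\cup X))+\sum_{j\le J}\lambda_jr(t_j)\ \ge\ b(V\setminus(S\cup X))+\int_0^{t_J}r.\tag{3.2}$$

Put $A_v(\theta)=\int_0^{\theta-d_v}f_v$. By (2.1), $A_v(\theta)\le b(v)+\sum_{c:\,\pi(c)=v}A_c(\theta)$. We show by induction from the leaves that

$$A_v(\theta)\le b(V_v\setminus X)+\int_0^\theta r_v.\tag{3.3}$$

Choose $\sigma\in[0,\theta]$ such that $r_v<u_v$ on $[0,\sigma)$ and $r_v=u_v$ on $(\sigma,\theta]$. Since $A_v$ grows at rate at most $u_v$, it suffices to prove (3.3) at $\sigma$. If $v\in X$, then $\sigma\le d_v$ and $A_v(\sigma)=0$. If $v\notin X$, then $r_v=\sum_cr_c$ on $[0,\sigma)$, and the induction hypothesis applies.

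Summing (3.3) at $\theta=t_J$ over all $v$ with $\pi(v)\in S$ shows that (3.2) is at least $\int_0^{t_J}g_f$. This proves the claim.

Now add the layers one at a time, and each time augment the flow to a maximum flow. Augmentation does not decrease the amount entering any sink. Once $t_J\ge\|f\|_\infty$, all supplies have been routed. Let $x_{vj}$ be the final flow from $v$ to its copy in layer $j$. These numbers have all the stated properties. □

Let $M$ be the least index with $t_M\ge nU$. For an integer $m\in[K+1,M]$, define the *window*

$$W(m)=\{m-K,\dots,m+K+1\}.$$

Since $(1+\varepsilon)^{K+2}\le2\varepsilon^{-2}$, each $j\in W(m)$ satisfies $\lambda_j\ge\varepsilon t_{m-K-1}\ge\varepsilon^3t_{m+1}/2$. Hence, for any $B,u\ge0$,

$$B\le2u\,t_{m+1}/\varepsilon\ \text{ and }\ j\in W(m)\quad\Longrightarrow\quad\eta B\le4\varepsilon^2u\lambda_j\le\varepsilon u\lambda_j.\tag{3.4}$$

A vector $x_v=(x_{vj})_{1\le j\le M+K+2}$ is *admissible for $(v,m)$* if

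- its entries are nonnegative integer multiples of $\eta b(v)$ with sum $b(v)$,
- its entries below $W(m)$ are zero, and
- at most one entry above $W(m)$ is nonzero.

Let $\alpha\ge1$. An *$\alpha$-timetable* for a plan gives each $v\notin S$ an integer $m_v\in[K+1,M]$ and a vector $x_v$ admissible for $(v,m_v)$, subject to the following conditions.

(a) $m_v\ge m_{\pi(v)}$ if $\pi(v)\notin S$.

(b) $d_v\le\alpha t_j$ whenever $x_{vj}>0$.

(c) $B_v\le\alpha u_vt_{m_v+1}/\varepsilon$.

(d) $x_j(V_v)\le\alpha u_v\lambda_j$ for all $j\in W(m_v)$.

Its *cost* is $\sum_{v,j}x_{vj}\varphi(t_{j-1})$. Condition (d) concerns only $2K+2$ slots per arc. The next two lemmas show that timetables nevertheless describe flows almost without loss.

**Lemma 3.2** *An $\alpha$-timetable yields a flow $f$ along its plan such that $\int\varphi\big(\theta/(\alpha(1+\varepsilon)^2)\big)g_f(\theta)\,d\theta$ is at most the cost of the timetable.*

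**Proof.** We first show that the inequality in (d) holds for every $j\ge1$. Below $W(m_v)$ we have $x_j(V_v)=0$, by (a) and admissibility. Above $W(m_v)$ we have

$$\lambda_j\ge\varepsilon(1+\varepsilon)^Kt_{m_v+1}\ge t_{m_v+1}/\varepsilon,$$

so (c) gives $x_j(V_v)\le B_v\le\alpha u_v\lambda_j$.

Send each amount $x_{vj}$ at a constant rate, with no waiting on the way, so that it reaches its sink during $(\alpha t_j,\alpha t_{j+1}]$. By (b), all departure times are nonnegative. Flow that enters $a_v$ at time $\theta$ reaches the sink at time $\theta+d_v$, so at any moment it belongs to a single index $j$. Its rate is $x_j(V_v)/(\alpha\lambda_{j+1})\le u_v$. Finally, the amount $x_{vj}$ arrives by time $\alpha t_{j+1}=\alpha(1+\varepsilon)^2t_{j-1}$, which gives the bound. □

**Lemma 3.3** *For every flow $f$ along a plan, the same plan has a $(1+2\varepsilon)$-timetable of cost at most $(1-\varepsilon)^{-1}\int\varphi g_f$.*

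**Proof.** For $v\notin S$, let $\Theta_v$ be the maximum of $1/U$ and the ratios $B_{v'}/u_{v'}$ over all non-sinks $v'$ on the path from $v$, including $v$. Let $m_v$ be the largest index with $t_{m_v}\le\varepsilon\Theta_v$. Since $1/U\le\Theta_v\le nU$, we have $K+1\le m_v\le M$. Conditions (a) and (c) follow from the definition.

Take $x$ from Lemma 3.1 and put $R(J)=\sum_{j>J}x_j(V\setminus S)$. We modify $x$ in three steps, each of which preserves (b).

*Early slots.* For each $v$, move all entries below $W(m_v)$ to slot $m_v$. Anything moved into a slot $i$ comes from slots $0,\dots,i-K-1$. Hence $x_i(V_v)$ increases by at most

$$u_vt_{i-K-1}\le\varepsilon^2u_vt_{i-1}=\varepsilon u_v\lambda_i.$$

Thus (d) holds with factor $1+\varepsilon$.

We claim that this step multiplies each $R(J)$ by at most $(1-\varepsilon)^{-1}$. Only supplies from $H=\{v\notin S\mid m_v>J\}$ can be moved past slot $J$. By (a), $H$ is the disjoint union of the sets $V_v$ with $v\in H$ and $\pi(v)\notin H$.

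Consider such a vertex $v$ with $B_v>0$. Either $\pi(v)$ is a sink, or $\Theta_v>\Theta_{\pi(v)}$. Since $B_v/u_v\ge1/U$, in both cases $\Theta_v=B_v/u_v$. Before the move, therefore,

$$\sum_{j\le J}x_j(V_v)\le u_vt_J\le\varepsilon u_v\Theta_v=\varepsilon B_v.$$

The bound $\sum_{j\le J}x_j(V_v)\le\varepsilon B_v$ is trivial if $B_v=0$. It follows that $R(J)\ge(1-\varepsilon)b(H)$ before the move, and that the move adds at most $\varepsilon b(H)$ to $R(J)$. This proves the claim.

*Late slots.* For each $v$, collect all entries above $W(m_v)$ in the first slot $j$ above $W(m_v)$ with $t_j\ge d_v$. This index is at most $M+K+2$. Supplies move only to earlier slots, so no $R(J)$ increases. By (a), the slots involved lie above the windows of all vertices on the path from $v$. Hence (d) is unaffected.

*Rounding.* For each $v$, round every partial sum $\sum_{i\le j}x_{vi}$ up to a multiple of $\eta b(v)$. The total stays $b(v)$, because $1/\eta$ is an integer. Zero entries stay zero, no $R(J)$ increases, and each entry grows by at most $\eta b(v)$. The vectors are now admissible. The load $x_j(V_v)$ grows by at most $\eta B_v$, so by (3.4) condition (d) holds with factor $1+2\varepsilon$.

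By (3.1) and the claim, the final cost is

$$\sum_{J\ge0}R(J)\big(\varphi(t_J)-\varphi(t_{J-1})\big)\le\frac1{1-\varepsilon}\sum_{J\ge0}\big(\varphi(t_J)-\varphi(t_{J-1})\big)\int_{t_J}^\infty g_f\le\frac1{1-\varepsilon}\int\varphi g_f.\qquad\square$$

## 4. Networks of Bounded Treewidth

In this section we compute a plan and a timetable together by dynamic programming. Assume that $G$ has treewidth at most a fixed number $w$.

By [3], a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log n)$ can be found in linear time. We add a vertex $\rho$ to every bag, and a dummy arc $(v,\rho)$ of transit time 0 for every $v\in V$. A sink will select its dummy arc. For a sink $v$ we put $m_v=K+1$ and $x_v=0$.

By the standard conversion [5], we may assume that the root and the leaves have bag $\{\rho\}$, and that every non-leaf node does one of the following: it introduces a vertex, introduces an arc with both ends in its bag, forgets a vertex, or joins two children with the same bag. Each arc is introduced once and each vertex of $V$ is forgotten once. There are $O(n)$ nodes, and every root-to-leaf path has at most $h=O(\log n)$ nodes. Put

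$$\delta=\frac{\eta}{4h},\qquad\alpha=1+3\varepsilon.$$

For $y\ge0$, let $\langle y\rangle$ be the least member of $\{0,1,1+\delta,(1+\delta)^2,\dots\}$ that is at least $y$. A *load vector* $z=(z_*;z_1,z_2,\dots)$ has one entry for each slot and an extra entry $z_*$ for the total load. We regard $x_v$ as a load vector with $x_{v*}=\sum_jx_{vj}$. The rounded vector $\langle z\rangle_m$ is defined as follows:

- its total is $\langle z_*\rangle$;
- for $j\in W(m)$, its entry is $z_j$ rounded up to a multiple of $\delta\langle z_*\rangle$;
- all its other entries are zero.

We put $\langle0\rangle_m=0$. The algorithm stores only rounded numbers that are at most $2nU$, and rounded vectors with $z_*\le2nU$ and $z_j\le2z_*$ for all $j$.

A *state* at a node gives each vertex $v\ne\rho$ in the bag a label and a record.

- The *label* says whether $v$ is a sink. It also contains $m_v$, a guess $D_v$ for $d_v$, and a guess $Y_v$ for the load vector of $V_v$. We put $D_\rho=0$.
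- The *record* contains a pointer $q_v$, which is a vertex of the bag or is undefined. It also contains an estimate $L_v$ of the transit time from $v$ to $q_v$, and an estimate $Z_v$ of the load that reaches $v$ through forgotten vertices only.

In the location version, a state also contains the number of forgotten sinks, which must be at most $k$.

A path in the plan may have linear length, so we cannot afford a rounding error at each of its arcs. The pointers shortcut these paths, so that errors accumulate over only $2h$ levels.

**Algorithm TIMETABLE**

**Step 1:** Process the nodes from the leaves to the root. For each state, compute the least cost of producing it by the following rules. A leaf has the empty state, of cost 0.

**(1-1)** *Introduce a vertex $v$.* Choose its label, respecting $S$ in the prescribed version. Leave $q_v$ undefined, and set $L_v:=0$ and $Z_v:=0$.

**(1-2)** *Introduce an arc $a=(v,v')$.* Either skip it or, if $q_v$ is undefined, select it. A sink may select only its dummy arc. A non-sink may select $a$ only if $v'\ne\rho$, $m_v\ge m_{v'}$, and

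$$Y_{v*}\le\alpha u(a)t_{m_v+1}/\varepsilon,\qquad Y_{vj}\le\alpha u(a)\lambda_j\quad(j\in W(m_v)).\tag{4.1}$$

On selection, set $q_v:=v'$ and $L_v:=\langle\tau(a)\rangle$.

**(1-3)** *Join.* The two states must have equal labels, and each $q_v$ must be defined in at most one of them. Keep each defined pointer with its $L_v$. Set $Z_v:=\langle Z'_v+Z''_v\rangle_{m_v}$, where $Z'_v$ and $Z''_v$ come from the two states. Add the two costs.

**(1-4)** *Forget a vertex $v$.* Require that $q=q_v$ is defined and $q\ne v$. If $v$ is not a sink, choose $x_v$ admissible for $(v,m_v)$ such that

$$D_v\le\alpha t_j\quad\text{whenever }x_{vj}>0,\tag{4.2}$$

and pay $\sum_jx_{vj}\varphi(t_{j-1})$. With $C=\{c\mid q_c=v\}$, require

$$D_v=\langle L_v+D_q\rangle,\qquad Y_v=\Big\langle x_v+Z_v+\sum_{c\in C}Y_c\Big\rangle_{m_v}.\tag{4.3}$$

For each $c\in C$, set $q_c:=q$ and $L_c:=\langle L_c+L_v\rangle$. If $q\ne\rho$, set $Z_q:=\langle Z_q+Z_v+x_v\rangle_{m_q}$.

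**Step 2:** Trace back from a cheapest state at the root. Output the selected arcs and the values $m_v$ and $x_v$. □

A *run* is a choice of states and transitions at all nodes that obeys these rules.

**Lemma 4.1** *Every run gives an allowed plan and an $\alpha$-timetable with the cost of the run. Conversely, every $(1+2\varepsilon)$-timetable for an allowed plan arises from a run.*

**Proof.** In a run, each vertex of $V$ selects exactly one arc. For a node, let $F$ be the set of vertices forgotten at or below it. Every arc with an end in $F$ has been introduced at or below this node. By induction over the rules, $q_v$ is defined exactly when the arc of $v$ has been selected at or below the node. In that case, $q_v$ is the first vertex outside $F$ that follows $v$ along the selected arcs.

Suppose that the selected arcs contain a cycle. The vertex $v$ of the cycle that is forgotten nearest to the root has $q_v=v$ when it is forgotten, which (1-4) forbids. Hence a run gives a plan, and (a) holds by (1-2). Conversely, for the arcs of a plan, $q_v=v$ never occurs.

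Now take any plan with indices satisfying (a) and admissible vectors. The update formulas determine all $L_v$ and $Z_v$ from the leaves upwards. Equations (4.3) then determine all $D_v$ and $Y_v$ from the root downwards. Indeed, the members of $C$, and $q$ if $q\ne\rho$, are forgotten above $v$. We bound the errors in these values.

Call $y$ an *$i$-estimate* of an integer $y^\circ\ge0$ if $y^\circ\le y\le(1+\delta)^iy^\circ$. Call a load vector $z$ an *$i$-estimate of a set $Q$ in window $m$* if $z_*$ is an $i$-estimate of $x_*(Q)=b(Q\setminus S)$, the slot entries outside $W(m)$ vanish, and

$$x_j(Q)\le z_j\le x_j(Q)+i\delta z_*\qquad(j\in W(m)).$$

Adding $i$-estimates of integers and then rounding gives an $(i+1)$-estimate of their sum.

The same holds for vectors in the following situation. We add $i$-estimates of disjoint sets and apply $\langle\cdot\rangle_m$. Each summand is either an exact vector $x_v$, or an estimate in window $m_c$ of a set $Q\subseteq V_c$ with $m_c\ge m$. To see this, let $j\in W(m)$. Either $j\in W(m_c)$, or $j$ lies below $W(m_c)$. In the latter case both $x_j(Q)$ and its estimate are zero, by (a). Thus the errors in entry $j$ add up to at most $i\delta$ times the new total, and rounding contributes at most $\delta$ times the new total.

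For a vertex $v$ of a bag, let $P_v$ be the set of vertices in $F$ whose paths first leave $F$ at $v$. At a join, $P_v$ is the disjoint union of the corresponding sets at the two children. When $v$ is forgotten, $P_q$ gains $P_v\cup\{v\}$. Each node rounds each value at most once. Hence, at every node, $L_v$ is an $h$-estimate of the transit time from $v$ to $q_v$ when $q_v$ is defined, and $Z_v$ is an $h$-estimate of $P_v$ in window $m_v$.

Just before $v$ is forgotten, we have the disjoint union

$$V_v=\{v\}\cup P_v\cup\bigcup_{c\in C}V_c.\tag{4.4}$$

To see this, follow the path from a vertex of $V_v\setminus\{v\}$ to $v$. If all vertices before $v$ lie in $F$, the starting vertex is in $P_v$. Otherwise, the last vertex before $v$ that is outside $F$ is the unique member of $C$ on the path.

By (4.3), (4.4) and induction from the root, $D_v$ is a $2h$-estimate of $d_v$, and $Y_v$ is a $2h$-estimate of $V_v$ in window $m_v$. We have $(1+\delta)^{2h}\le1+\eta$ and $2h\delta(1+\eta)\le\eta$. Consequently all values lie in the ranges that the algorithm stores. Moreover, for $v\notin S$ and $j\in W(m_v)$,

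$$d_v\le D_v\le(1+\eta)d_v,\qquad B_v\le Y_{v*}\le(1+\eta)B_v,\qquad x_j(V_v)\le Y_{vj}\le x_j(V_v)+\eta B_v.\tag{4.5}$$

For a run, the lower bounds in (4.5) and the tests (4.1) and (4.2) give (b), (c) and (d). For a $(1+2\varepsilon)$-timetable, the upper bounds in (4.5) show that both tests are passed. Here we use (3.4) and $(1+\eta)(1+2\varepsilon)\le\alpha$. □

**Theorem 4.1** *Fix $w$. Suppose we are given a network of treewidth at most $w$, a loss function $\varphi$, and $\varepsilon\le1/4$ with $1/\varepsilon$ a positive integer. We can compute an allowed plan and a flow $f$ along it such that*

$$\int\varphi\Big(\frac{\theta}{1+7\varepsilon}\Big)g_f(\theta)\,d\theta\ \le\ (1+2\varepsilon)\int\varphi(\theta)g_{f^*}(\theta)\,d\theta$$

*for every flow $f^*$ along an allowed plan. In the prescribed version, this takes*

$$O\Big(n\,(\log nU)^{c}\,(\varepsilon^{-1}\log n)^{c\,\varepsilon^{-1}\log(1/\varepsilon)}\Big)$$

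*arithmetic operations and evaluations of $\varphi$, where $c$ depends only on $w$. The location version takes an additional factor $k^2$.*

**Proof.** By Lemmas 3.3 and 4.1, the algorithm finds an $\alpha$-timetable of cost at most $(1-\varepsilon)^{-1}\int\varphi g_{f^*}$. Apply Lemma 3.2, and note that $\alpha(1+\varepsilon)^2\le1+7\varepsilon$ and $(1-\varepsilon)^{-1}\le1+2\varepsilon$.

For the running time, we have $K=O(\varepsilon^{-1}\log(1/\varepsilon))$ and $M=O(\varepsilon^{-1}\log(nU/\varepsilon))$. A stored number has $O(\delta^{-1}\log nU)$ possible values. Once its total and its window are fixed, a stored vector has at most $(2/\delta+1)^{2K+2}$ possible values. There are at most $(M+K+2)(1/\eta+1)^{2K+2}$ admissible vectors for each pair $(v,m)$.

A state contains $O(w)$ numbers and vectors. At each of the $O(n)$ nodes we enumerate at most all pairs of states and all admissible vectors. Counting sinks multiplies the number of pairs by $O(k^2)$. This gives the stated bounds. □

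For example, let $\varphi_T(\theta)$ be 0 for $\theta\le T$ and 1 for $\theta>T$. Then the amount not yet evacuated at time $(1+7\varepsilon)T$ is at most $1+2\varepsilon$ times the least possible amount not yet evacuated at time $T$.

An approximation scheme is *efficient* if its running time is a function of $\varepsilon$ times a fixed polynomial in the input length.

**Corollary 4.2** *For fixed $w$ and $p\in\{1,2,\dots,\infty\}$, both versions of the $\ell_p$ evacuation problem have an efficient polynomial time approximation scheme on networks of treewidth at most $w$. For prescribed sinks, $U\le n^{O(1)}$ and fixed $\varepsilon$, it takes $n\,(\log n)^{O(1)}$ time.*

**Proof.** For finite $p$, take $\varphi(\theta)=\theta^p$.

Let $p=\infty$. The optimum is zero exactly when all supplies can be placed at sinks, which is easy to test. Otherwise it lies in $[1/U,2nU]$. Apply Theorem 4.1 with $\varphi_T$ for $T=(1+\varepsilon)^i/U$, $i=0,1,\dots$, until the output finishes by time $(1+7\varepsilon)T$. This happens no later than the first $T$ that is at least the optimum.

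In both cases the ratio is $1+O(\varepsilon)$, and we rescale $\varepsilon$. All numbers used have length polynomial in $\varepsilon^{-1}\log nU$. The scheme is efficient because $(\log n)^a\le a^{O(a)}n$ for $a\ge2$. □

## 5. Intractable Evacuation Problems

In this section we show where the results of Section 4 and of [13] end. We regard a flow as made up of individual evacuees, for example by serving them in first-in first-out order.

Suppose that an amount $B>0$ must cross an arc of capacity $u$, and cannot reach its tail before time $\theta_0$. Then the completion time is at least $\theta_0+B/u$, and the total evacuation time of this amount is at least $B\theta_0+B^2/(2u)$. Also, at least half of it arrives at time $B/(2u)$ or later. Hence, with $1/\infty=0$,

$$\|f\|_p\ge\frac{B^{1+1/p}}{4u}.\tag{5.1}$$

We begin with planar networks.

**Theorem 5.1** *Fix $p\in\{1,2,\dots,\infty\}$, and let $\gamma=1/(2+1/p)$ and $0<\varepsilon<\gamma$. Both versions of the $\ell_p$ evacuation problem are NP-hard to approximate within $n^{\gamma-\varepsilon}$ on planar networks. This holds with zero transit times and polynomially bounded data.*

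**Proof.** We use the following problem, which is NP-complete [2].

PLANAR MONOTONE 3-SAT

**Input:** A CNF $\psi$ with $r$ variables and $m$ clauses. Each clause has at most three literals, either all positive or all negative. Its incidence graph is drawn without crossings, with the variables on a horizontal line, the positive clauses and their edges above the line, and the negative clauses and their edges below it.

**Question:** Is $\psi$ satisfiable? □

Let $Q$ be a large integer and put $D=\lceil Q^{1-\gamma}\rceil$. Edges are *wide*, with capacity $D$, or *narrow*, with capacity 1. We construct a block as follows.

- Place vertices $o_0,\dots,o_r$ on the line, with variable $i$ between $o_{i-1}$ and $o_i$.
- Replace variable $i$ by a positive literal vertex above the line and a negative one below it. Join both to $o_{i-1}$ and $o_i$ by wide edges.
- Attach a private sink to each literal vertex by a narrow edge.
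- Give each clause vertex supply 1, and join it to its literal vertices by narrow edges.

Put $Q$ blocks in series, identifying $o_r$ of each block with $o_0$ of the next. Give the first vertex $o_0$ supply $D$. Attach a sink $s^*$ to the last vertex $o_r$ by a wide edge. The network is planar and has $n=O(Q(r+m))$ vertices.

Suppose that $\psi$ has a satisfying assignment. Route the supply $D$ to $s^*$ through the false literals of every block. Route each clause through a true literal to the private sink of that literal. Sending all supplies at constant rates, we finish by time $m$. The total supply is at most $2Qm$, so

$$\|f\|_p\le m(2Qm)^{1/p}\le2m^2Q^{1/p}.$$

Suppose that $\psi$ is unsatisfiable, and consider the path of the supply $D$ in any plan. If it contains a narrow edge, (5.1) gives $\|f\|_p\ge D^{1+1/p}/4$.

Otherwise the path ends at $s^*$, and it visits exactly one literal of each variable in each block. Regard the visited literals as false. In every block some clause is violated, so all neighbors of that clause lie on the path. By confluence, its supply follows the path to $s^*$. Thus an amount of at least $Q$ crosses the last edge, and (5.1) gives $\|f\|_p\ge Q^{1+1/p}/(4D)$.

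We have $(1-\gamma)(1+1/p)=\gamma+1/p$ and $D\le2Q^{1-\gamma}$. Hence in both cases $\|f\|_p\ge Q^{\gamma+1/p}/8$. The gap between the two answers is at least $Q^\gamma/(16m^2)$. This exceeds $n^{\gamma-\varepsilon}$ when $Q$ is a sufficiently large fixed power of $r+m$.

For the location version, let $k$ be the number of sinks above, and give each of them supply $Q$. If one of them is not chosen, its supply crosses an arc of capacity at most $D$, and the same lower bound holds. □

Robertson and Seymour [14] proved that the graphs excluding any fixed planar graph as a minor have bounded treewidth. A minor-closed class of unbounded treewidth therefore contains all planar graphs. Corollary 4.2 and Theorem 5.1 now give our main classification.

**Theorem 5.2** *Let $\mathcal G$ be a minor-closed class, and fix $p\in\{1,2,\dots,\infty\}$. If $\mathcal G$ has bounded treewidth, both versions of the $\ell_p$ evacuation problem on $\mathcal G$ have an efficient polynomial time approximation scheme. Otherwise, both are NP-hard to approximate within $n^{\gamma-\varepsilon}$, where $\gamma=1/(2+1/p)$ and $\varepsilon\in(0,\gamma)$ is any constant.*

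We next consider exact solutions. The *cycle rank* of a connected graph is $|E|-|V|+1$. The *friendship graph* $F_r$ consists of $r$ triangles with one common vertex. The *triangle chain* $H_r$ is a path with $r$ edges, together with a new common neighbor for the two ends of each edge.

**Lemma 5.1** *If the connected graphs in a minor-closed class have unbounded cycle rank, then the class contains all $K_{2,r}$, all $F_r$, or all $H_r$.*

**Proof.** Contracting an edge that lies in no triangle keeps the graph simple and preserves its cycle rank. The class therefore contains arbitrarily large connected graphs in which every edge lies in a triangle. Fix $r$. A sufficiently large such graph has a vertex $v$ of degree more than $2r^2$, or a shortest path $v_0v_1\cdots v_{2r}$.

In the first case, the graph induced by the neighbors of $v$ has no isolated vertex. If it has $r$ disjoint edges, we obtain $F_r$. Otherwise, fewer than $2r$ vertices cover all its edges. One of these vertices has at least $r$ neighbors in it, and we obtain $K_{2,r}$.

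In the second case, choose a triangle on each edge $v_{2i}v_{2i+1}$. Since the path is shortest, the third vertices of these triangles are distinct and lie off the path. Contracting the other edges of the path gives $H_r$ as a minor.

One of the three outcomes occurs for infinitely many $r$. It then occurs for all $r$, since the class is minor-closed. □

**Theorem 5.3** *Let $\mathcal G$ be a minor-closed class. Minimizing the completion time with prescribed sinks is polynomial on $\mathcal G$ if its connected members have bounded cycle rank. Otherwise it is NP-hard, even with one sink.*

**Proof.** A connected graph of cycle rank $r$ has at most $|E|^r$ spanning trees, and every plan is contained in one of them. For bounded $r$, we apply the polynomial time algorithm for trees [13] to each spanning tree.

For hardness we use the following NP-complete problem [8].

PARTITION

**Input:** Positive integers $a_1,\dots,a_r$ with sum $2\beta$.

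**Question:** Does some subset have sum $\beta$? □

By Lemma 5.1, we may work with $K_{2,r+3}$, $F_{r+2}$ or $H_{r+2}$, the choice depending only on $\mathcal G$. Each of these graphs consists of a tree, called the *core*, and $r+2$ further vertices of degree two whose neighbors lie in the core. Name these vertices $s,z,v_1,\dots,v_r$. Delete one edge at $s$ and one at $z$, and make $s$ the sink.

Give $z$ supply $4\beta$, and give its edge transit time 3. Give $v_i$ supply $4a_i$. One edge at $v_i$ is *narrow*, with capacity $a_i$. The other is *long*, with transit time 2. All remaining capacities are $5\beta$, and all remaining transit times and supplies are zero.

Suppose that some plan finishes by time 4. Let $y$ be the sum of the $a_i$ for which $v_i$ uses its narrow edge. An amount of at least $2y+4(2\beta-y)+4\beta$ cannot reach the core before time 2. An amount of at least $y+4\beta$ cannot reach it before time 3. All supplies must cross the edge at $s$, so

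$$12\beta-2y\le10\beta,\qquad y+4\beta\le5\beta.$$

Hence $y=\beta$.

Conversely, suppose that a subset has sum $\beta$. Direct the core toward $s$. Let the vertices of the subset use their narrow edges at full rate during $[0,4]$. Let the other vertices $v_i$ use their long edges. These vertices and $z$ send their supplies at constant rates during $[0,1]$. The core then receives flow at rate $\beta$ during $[0,2]$ and at rate $5\beta$ during $[2,4]$, so evacuation finishes at time 4. □

We finally show that the scheme of Corollary 4.2 cannot be made fully polynomial for $p=1$ or $p=\infty$, unless P = NP.

**Theorem 5.4** *Both versions of each of the following problems are strongly NP-hard, even if all capacities are 1:*

(i) *minimizing the total evacuation time on trees;*

(ii) *minimizing the completion time on networks of treewidth two.*

**Proof.** We first treat prescribed sinks. Supplies and transit times that are not specified are zero.

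(i) We reduce from minimum vertex cover in cubic graphs, which is NP-hard [8]. Let the cubic graph have vertices $1,\dots,r$ and edges $e_1,\dots,e_m$. Our tree has a center $c$, adjacent to a sink $s_0$ and to vertices $v_1,\dots,v_r$. Each $v_i$ is joined to its own sink $s_i$ by an edge of transit time 1. For each end $i$ of each $e_j$, attach to $v_i$ a leaf of supply 3 by an edge of transit time $6j$.

Given a plan, let $X$ be the set of $i$ for which $v_i$ points to $s_i$. Every other $v_i$ points to $c$. Let $e(X)$ be the number of edges $e_j$ with no end in $X$.

A leaf belonging to $e_j$ contributes at least $18j+9/2$ to the total time. It contributes at least 3 more if it is attached to $v_i$ with $i\in X$. If $e_j$ has no end in $X$, then the supplies of both its leaves cross the arc out of $c$, and together they contribute at least $36j+18$. Since each $v_i$ has three such leaves, the total time is at least

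$$\sum_{j=1}^m(36j+9)+9\big(|X|+e(X)\big).$$

For every $X$ this bound is attained when $c$ points to $s_0$, because the evacuees belonging to different edges $e_j$ do not delay one another. The minimum of $|X|+e(X)$ is the vertex cover number. This proves (i).

(ii) We reduce from SET SPLITTING, which is NP-complete [8]. We are given sets $C_1,\dots,C_m\subseteq\{1,\dots,r\}$, each of size at least two. We ask for a 2-coloring in which no $C_j$ is monochromatic. Add unused elements $r+1,\dots,2r$, so that we may require both color classes to have size $r$.

Put $T=g_0=r(m+1)$ and $g_j=r(m+1-j)+|C_j|-1$ for $1\le j\le m$. This sequence is decreasing. With $C_0=\emptyset$, define for $1\le i\le2r$ and $0\le j\le m$

$$y_{ij}=\begin{cases}m+2-j&\text{if }i\in C_j,\\ m+1-j&\text{otherwise,}\end{cases}$$

and put $y_{i,m+1}=0$.

Take two hubs, each adjacent to its own sink and to all of $v_1,\dots,v_{2r}$. For $0\le j\le m$, attach to $v_i$ a leaf of *type* $j$ with supply $y_{ij}-y_{i,j+1}\ge0$, by an edge of transit time $T-g_j$. The graph is $K_{2,2r}$ with pendant vertices, so it has treewidth two.

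The total supply is $2T$. To finish by time $T$, both hubs must therefore point to their sinks. Let $X$ be the set of $i$ for which $v_i$ points to a given hub, and put $R_j=\sum_{i\in X}y_{ij}$. The amount $R_j$ cannot reach this hub before time $T-g_j$. Hence we need $R_j\le g_j$ for $0\le j\le m$.

These inequalities are also sufficient. We let the evacuees of type $j$ arrive at unit rate during $[T-R_j,T-R_{j+1}]$, with no waiting on the way.

For $j=0$, the inequalities at the two hubs say that $|X|=r$. For $j\ge1$, they then say that neither $X$ nor its complement contains $C_j$. So the optimum is $T$ if a splitting exists. Otherwise it is at least $T+1$, by integrality.

All data in both constructions are polynomially bounded. For the location version, let $k$ be the number of sinks above, and give each of them a supply $B$. If one of them is not chosen, the total time is at least $B^2/2$ and the completion time is at least $B$. A polynomially large $B$ therefore forces the intended sinks. □

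## 6. Concluding Remarks

We have classified the approximability of confluent evacuation on all minor-closed classes. Bounded treewidth gives an efficient approximation scheme for the completion time, the total evacuation time and every fixed integer $\ell_p$ norm. On every other minor-closed class, even a factor $n^{1/3-\varepsilon}$ is NP-hard to achieve. For the completion time with prescribed sinks, exact solvability ends at bounded cycle rank, unless P = NP.

The dependence of our scheme on $\varepsilon$ and on the treewidth is large, and we do not claim that it is practical. Also, the planar reduction uses many sinks and two very different capacities. It does not settle the approximability of planar networks with a single sink or with uniform capacities. Lemmas 3.2 and 3.3 hold for all graphs and may be useful in those cases.
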